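# Deterministic Local Computation of Approximate Maximum Weight Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic, stateless, centralized local algorithm for $(1-\varepsilon)$-approximate maximum weight matching. On any graph with $n$ vertices, maximum degree at most $\Delta$, and arbitrary positive edge weights, it answers each query with
$$\Delta^{O(\log\log\Delta)}\cdot(\Delta/\varepsilon)^{O(\varepsilon^{-2}\log^3(1/\varepsilon))}\cdot\log^* n$$
probes. For fixed $\varepsilon$, the first factor can be dropped if the queries share $O(\log\Delta)$ random bits and the approximation is required only in expectation. We also compute a $(2+\varepsilon)$-approximate minimum cardinality vertex cover deterministically with $\Delta^{O(1/\varepsilon^2)}$ probes.

To our knowledge, the best previous deterministic bound for matching was $\Delta^{O(\log\Delta)}\log^* n$ (Fischer, 2017), even for a constant-factor approximation in unweighted graphs. For vertex cover it was $\Delta^{O(\log\Delta/\log\log\Delta)}$. For fixed $\varepsilon$, our dependence on $\Delta$ is below the known lower bound for non-adaptive algorithms, so it cannot be obtained by collecting a ball and simulating a distributed algorithm in it.

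## 1 Introduction

We study the number of probes needed to compute an almost maximum matching locally and without randomness. Let $G=(V,E)$ be a graph with $n$ vertices, maximum degree at most $\Delta$, and positive edge weights. Let $\mathrm{mwm}(G)$ be the largest weight of a matching in $G$. A *centralized local* (CentLocal) algorithm, also called a local computation algorithm [RTVX11], receives an edge as a query, probes the graph, and says whether the edge is in the matching. All its answers must agree with one matching.

Even, Medina and Ron [EMR14a, EMR14b] showed that a $(1-\varepsilon)$-approximation can be computed in this model deterministically and with no memory between queries. Their number of probes is exponential in a power of $\Delta$. Randomized algorithms for the unweighted problem need only a polynomial in $\Delta$ [YYI12, LRY17]. We close most of this gap. Throughout the paper,
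$$\kappa\triangleq\varepsilon^{-2}\log^3(1/\varepsilon).$$
We obtain the following stateless algorithms. All probe bounds are worst case and do not depend on the weights.

- A deterministic algorithm that computes a matching of weight at least $(1-\varepsilon)\,\mathrm{mwm}(G)$ with
$$\Delta^{O(\log\log\Delta)}\cdot(\Delta/\varepsilon)^{O(\kappa)}\cdot\log^* n$$
probes per query (Theorem 15).
- An algorithm that uses a shared random seed of $O(\log\Delta+\kappa)$ bits and $(\Delta/\varepsilon)^{O(\kappa)}\log^* n$ probes per query. It computes a matching for every seed, and the expected weight is at least $(1-\varepsilon)\,\mathrm{mwm}(G)$ (Theorem 14).
- A deterministic algorithm that computes a $(2+\varepsilon)$-approximate minimum cardinality vertex cover with $\Delta^{O(1/\varepsilon^2)}$ probes per query (Theorem 17).

The best previous deterministic matching algorithm that we know of is Fischer's [Fis17]. It uses $\Delta^{O(\log\Delta)}\log^* n$ probes and gives a $(1/2-\varepsilon)$-approximation. For fixed $\varepsilon$, we reduce the exponent from $O(\log\Delta)$ to $O(\log\log\Delta)$ and raise the ratio to $1-\varepsilon$. The number of probes is now $n^{o(1)}$ whenever $\Delta=n^{o(1/\log\log n)}$, whereas the previous bound required $\Delta=2^{o(\sqrt{\log n})}$. We do not reach a deterministic bound for matching that is polynomial in $\Delta$; see Section 9.

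| Problem | Previous ratio | Previous probes | Ratio here | Probes here |
|---|---|---|---|---|
| Unweighted matching | $1-\varepsilon$ | $2^{\mathrm{poly}(\Delta)}$ [EMR14a, EMR14b] | $1-\varepsilon$ | $\Delta^{O(\log\log\Delta)}$ |
| | $1/2-\varepsilon$ | $\Delta^{O(\log\Delta)}$ [Fis17] | | |
| | $1-\varepsilon$ | $\Delta^{\tilde O(\log^{3/2}\Delta)}$ [GG26]† | | |
| Weighted matching | $1-\varepsilon$ | $\Delta^{\tilde O(\log^{2}\Delta)}$ [Har19]† | $1-\varepsilon$ | $\Delta^{O(\log\log\Delta)}$ |
| Vertex cover | $2+\varepsilon$ | $\Delta^{O(\log\Delta/\log\log\Delta)}$ [BCS17]† | $2+\varepsilon$ | $\Delta^{O(1)}$ |

*Table 1: Deterministic CentLocal algorithms for fixed $\varepsilon$. The dependence on $n$ is omitted. A dagger marks a distributed algorithm simulated as in [PR07].*

### 1.1 Techniques

#### 1.1.1 Replacing sampling by expanders

A large fractional matching can be found in $O(\log\Delta)$ steps by repeatedly doubling the value of each edge whose endpoints are lightly loaded (see, e.g., [Fis17]). Computing a load exactly takes $\Delta$ recursive calls, which leads to $\Delta^{O(\log\Delta)}$ probes. Randomized algorithms avoid this by recursive sampling [KMNT20, CR26].

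We represent the value of an edge by a set of tokens, and each vertex keeps a constant-degree expander on the tokens of its edges. Walks in this expander replace sampling edges in proportion to their values. Doubling some of the tokens harms the spectral gap by only a constant factor. We restore the gap by powering and a zig-zag product, as in Reingold's connectivity algorithm [Rei08]. Each step then multiplies the number of probes by a constant.

#### 1.1.2 Delayed decisions

Short walks give wrong estimates to a small fraction of the tokens. These errors cannot be ignored, because an optimal matching may consist of a $1/\Delta$ fraction of the edges.

We therefore never reject a token permanently. A token that fails to double estimates *the same past load* again in the next step, using longer walks. The walks are affordable because they take place in older, cheaper expanders. Every token eventually gets an accurate estimate. The mass of tokens released $s$ steps late is exponentially small in $s$, so they do little harm when they catch up. This accounting resembles the treatment of misplaced elements in the sorting network of [AKS83].

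#### 1.1.3 A short list of matchings

We run this procedure on hypergraphs of short augmentations, following the local improvement framework of [PS04, HV06, NO08, EMR14b, Har19]. Rounding with pairwise independent choices gives a list of matchings, one per seed, whose average weight is almost optimal. A sparsification step shortens the list to $\Delta^{O(1)}2^{O(\kappa)}$ matchings.

#### 1.1.4 Merging the list

A local algorithm cannot tell which matching in the list is heaviest, so we merge the matchings in pairs. Rounding along alternating paths is well known [HKP01, Fis17, CR26]. Here we must do it for weighted matchings without paying a factor of $\Delta$ or $\log^* n$ at each level. We express the merged weight as a supermodular function of a vertex set. The optimal choices in all short windows can then be combined by taking their union, with no symmetry breaking.

### 1.2 Related Work

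Table 1 lists the deterministic bounds. For the easier problem of $(1-\varepsilon)$-approximate *fractional* matching, Cohen and Roghani [CR26] give a deterministic algorithm with $\Delta^{O(\varepsilon^{-1}\log\Delta)}$ probes.

With randomness, Levi, Rubinfeld and Yodpinyanee [LRY17], building on [YYI12], compute a $(1-\varepsilon)$-approximate unweighted matching in general graphs with $(\Delta/\varepsilon)^{O(1/\varepsilon^2)}\,\mathrm{polylog}(n)$ probes. Our exponent $\kappa$ is within a factor $\log^3(1/\varepsilon)$ of theirs. For unweighted bipartite graphs, $\Delta^{O(1/\varepsilon)}$ randomized probes suffice [CR26].

Three lower bounds are relevant.

- Even randomized algorithms need $\Delta^{\Omega(1/\varepsilon)}$ probes when $\varepsilon\le 0.01$ and $\log^4 n\le\Delta\le n^{\varepsilon}$ [BRR23].
- Non-adaptive algorithms need $\Delta^{\Omega(\log\Delta/\log\log\Delta)}$ probes for any constant approximation of matching or vertex cover [ABGS25].
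- A deterministic constant approximation of matching needs $\Omega(\log^* n)$ distributed rounds [CHW08, LW08]. The same bound applies to the probes of any deterministic algorithm that, like ours, explores a connected region around the query.

## 2 Preliminaries

### 2.1 Notations

We assume that $\Delta\ge4$ and $0<\varepsilon\le1/2$. Logarithms are in base 2. From here on, all constants hidden by $O(\cdot)$ are absolute. The weight of an edge set $F$ is $w(F)$, and $\oplus$ denotes symmetric difference.

A hypergraph has *rank* at most $r$ if each hyperedge has at most $r$ vertices. Hyperedges are nonempty, and different hyperedges may have the same vertex set. We write $\nu(H)$ for the largest number of pairwise disjoint hyperedges in $H$. For a nonnegative vector $x$, the sum of its entries is $|x|$. If $x$ is indexed by hyperedges, then $x(v)\triangleq\sum_{e\ni v}x_e$.

A labeling of the vertices of a graph is *$k$-distinct* if any two vertices at distance at most $k$ have different labels.

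### 2.2 The CentLocal Model

We use the model of [EMR14b]. Vertices have distinct IDs bounded by a polynomial in $n$, and the algorithm knows $n$ and $\Delta$. A *probe* $(v,i)$ returns the neighbor at the $i$th port of $v$ and the weight of the connecting edge, or reports that there is no such neighbor. In a hypergraph, a probe to $v$ returns the hyperedges containing $v$, with their vertex sets, in a fixed order. Only probes are counted.

An algorithm is *stateless* if it keeps nothing between queries. All our algorithms are stateless. In each case we define a global object as a function of the input, and of the seed if there is one, and then show how to evaluate one entry of it. Consistency is therefore automatic. When one such algorithm is run on the output of another, their probe bounds multiply.

### 2.3 Coloring and Cutting

The next lemma combines known techniques; see [EMR14a] for a similar statement.

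**Lemma 1.** *Given a $k$-distinct labeling with $\chi\ge2$ labels, a $k$-distinct labeling with $\Delta^{O(k)}$ labels can be computed deterministically with $\Delta^{O(k)}\log^*\chi$ probes and label queries.*

*Proof.* The power graph $G^k$ has maximum degree at most $D=\Delta^{k+1}$. For each $i\le D$, let every vertex point to its $i$th neighbor in $G^k$, if it has one. The Cole–Vishkin procedure [CV86, GPS88] gives each vertex one of six colors, different from the color of the vertex it points to. It does so by following $O(\log^*\chi)$ pointers.

Regard the $D$ colors of $v$ as the coefficients of a polynomial $f_v$ over $\mathbb F_p$, where $p$ is a prime with $D^2<p\le2D^2$. Neighbors in $G^k$ have different polynomials of degree less than $D$. As in [Lin92], let $a$ be the least point at which $f_v$ differs from the polynomials of all neighbors of $v$. Such a point exists because at most $D(D-1)$ points fail. The new label of $v$ is $(a,f_v(a))$. ∎

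**Lemma 2.** *Suppose that items with nonnegative weights are arranged along a path or a cycle, and let $L\ge1$ be an integer. One can delete items carrying at most a $2/L$ fraction of the weight so that every remaining run of consecutive items has fewer than $L$ items.*

*Proof.* Let $m$ be the number of items. If $m<L$, delete nothing. Otherwise, take the multiples of $L$ in $\{0,\dots,m-1\}$, shift them by a uniformly random amount modulo $m$, and delete the items in these positions. Each item is deleted with probability $\lceil m/L\rceil/m\le2/L$. ∎

## 3 Expanders over Growing Sets

**Definitions.** An $(N,d,\lambda)$-graph is a $d$-regular multigraph on $N$ vertices whose normalized adjacency matrix has norm at most $\lambda$ on the vectors orthogonal to the constants. We use the same letter for the graph and this matrix. The *rotation map* of the graph takes a vertex and a port, and returns the vertex and port at the other end of the edge. We use two known facts.

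**Fact 3.** *There is a constant $d_0$ such that an $(N,d_0,1/8)$-graph exists for every $N$.*

For example, add loops to the expanders of [Din07, Lemma 2.1] and take a fixed power. We fix one such graph for each $N$.

**Fact 4** ([RVW02, Theorem 3.2])**.** *The zig-zag product of an $(N,K,\lambda_1)$-graph on a set $X$ with a $(K,d_0,\lambda_2)$-graph is an $(NK,d_0^2,\lambda_1+\lambda_2+\lambda_2^2)$-graph on $X\times[K]$. Evaluating its rotation map requires one evaluation of the rotation map of the first graph.*

Set $d\triangleq d_0^2$ and $K\triangleq(4d)^{36}$. Both are absolute constants.

**Lemma 5.** *Let $W$ be an $(|X|,d,1/2)$-graph on $X$, and let $S\subseteq X$. There is an $(|X^+|,d,1/2)$-graph $\mathrm{Refine}(W,S)$ on*
$$X^+=\big((X\times\{0\})\cup(S\times\{1\})\big)\times[K].$$
*Its rotation map can be evaluated with at most 36 evaluations of the rotation map of $W$ and at most 36 membership tests in $S$.*

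*Proof.* Define a $4d$-regular graph $W'$ on $(X\times\{0\})\cup(S\times\{1\})$ as follows.

- The first $d$ ports form a copy of $W$ on $X\times\{0\}$. They are loops on $S\times\{1\}$.
- The next $d$ ports join $(a,0)$ and $(a,1)$ if $a\in S$. They are loops otherwise.
- The last $2d$ ports are loops. Hence $W'$ is positive semidefinite.

Let $f$ be orthogonal to the constants. Let $f_0$ be its restriction to $X\times\{0\}$, let $u$ be the mean of $f_0$, and put $Z=\sum_{a\in S}(f(a,0)-f(a,1))^2$. Then
$$\langle f,(I-W')f\rangle=\tfrac14\langle f_0,(I-W)f_0\rangle+\tfrac14Z\ \ge\ \tfrac18\|f_0-u\|^2+\tfrac14Z .$$
Moreover,
$$\|f\|^2\le\|f-u\|^2\le3\|f_0-u\|^2+2Z .$$
So the nontrivial eigenvalues of $W'$ lie in $[0,23/24]$.

The 36th power of $W'$ has degree $K$, and its nontrivial eigenvalues lie in $[0,1/4]$. Let $\mathrm{Refine}(W,S)$ be its zig-zag product with the $(K,d_0,1/8)$-graph. The lemma follows from Fact 4, since $1/4+1/8+1/64<1/2$. ∎

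## 4 A CentLocal Algorithm for Fractional Hypergraph Packing

In this section we prove our main technical result. The vector $x$ below need not satisfy the constraint at every vertex. It has small loads on average, which suffices for rounding.

**Theorem 6.** *Let $H$ be a hypergraph of rank at most $r$ and maximum degree at most $D$, where $r\ge2$. A deterministic stateless algorithm computes, with $(rD)^{O(\log r)}$ probes per entry, a vector $x$ on the hyperedges and a vector $y\ge0$ on the vertices such that:*

1. *$1/(rD)\le x_e\le40$ for every hyperedge $e$;*
2. *$\sum_vx(v)^2\le80|x|$;*
3. *$\sum_{v\in e}y_v\ge1$ for every hyperedge $e$, and $|y|\le4r|x|$.*

*In particular, $|x|\ge\nu(H)/(4r)$.*

**Terminology and Notation.** Let $N=rD$. The algorithm creates *tokens* in generations $t=0,\dots,T$. Each token of generation $t$ has *mass* $\mu_t=1/(NK^t)$.

Generation 0 contains one *real* token for each hyperedge $e$. This token is incident to all vertices of $e$. For each vertex $v$, generation 0 also contains $N-\deg(v)$ *dummy* tokens incident only to $v$.

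In each generation, some real tokens *double*. A token $a$ that does not double has the $K$ children $\{a\}\times\{0\}\times[K]$. A token that doubles has the $2K$ children $\{a\}\times\{0,1\}\times[K]$. Children inherit their parent's type, hyperedge, and incident vertices.

Let $X_t(v)$ be the set of generation-$t$ tokens incident to $v$, and let $S_t(v)$ be the subset that doubles. Let $m_e(t)$ be the total mass of the doubling generation-$t$ tokens of $e$. Define
$$z_v(t)=\mu_t|X_t(v)|,\qquad g_v(t)=\frac{|S_t(v)|}{|X_t(v)|}.$$
Then $z_v(0)=1$ and
$$z_v(t+1)-z_v(t)=\sum_{e\ni v}m_e(t)=g_v(t)\,z_v(t).\tag{1}$$

We measure the load around a hyperedge $e$ in two ways:
$$\Lambda_e(t)=\sum_{v\in e}\sum_{j<t}g_v(j),\qquad Y_e(t)=\sum_{v\in e}\big(z_v(t)-1\big).$$
Both are nondecreasing in $t$, and
$$\Lambda_e(t)\le Y_e(t)\le\exp(\Lambda_e(t))-1,\qquad Y_e(t+1)\le2Y_e(t)+1.\tag{2}$$
The first inequality follows from (1) and $z_v\ge1$. The second follows from $z_v(t)=\prod_{j<t}(1+g_v(j))$ and the superadditivity of $\exp(\cdot)-1$ on nonnegative numbers. The third holds because the real tokens in $X_t(v)$ have total mass at most $z_v(t)-1+1/r$.

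The *level* $\ell(a)$ of a real token $a$ is the number of its proper ancestors that doubled. If $a$ is in generation $t$, its *lag* is
$$s(a)=t-2\ell(a).$$
The children of $a$ have lag $s(a)-1$ if $a$ doubles, and lag $s(a)+1$ otherwise.

**Description of the Global Algorithm.** Let $c$ be the least integer for which $\beta\triangleq4^{1-c}\le1/(512r^2)$. Set
$$\ell_0=\lceil\log N\rceil+1,\qquad t_0=2\ell_0+\big\lceil\log\big(4r\ell_0N(2K)^{2\ell_0}\big)\big\rceil,\qquad T=t_0+\ell_0 .$$
Thus $c=O(\log r)$ and $T=O(\log N)$.

Each vertex $v$ has a graph $W_{v,t}$ on $X_t(v)$. Consider a real token $a$ of hyperedge $e$ in generation $t$, with $s(a)\ge0$. Let $a_j$ be its ancestor in generation $j$. The token estimates $\Lambda_e(2\ell(a))$ by
$$\mathrm{est}(a)=\sum_{v\in e}\ \sum_{j<2\ell(a)}\Big(W_{v,j}^{\,c(t-j)}\,\mathbf 1_{S_j(v)}\Big)(a_j).$$
Each term is the fraction of walks of length $c(t-j)$ from $a_j$ that end at a doubling token. Only generations $j<t$ are involved.

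> **Algorithm 1.** Global-Packing$(H)$
>
> 1. Create generation 0. For each $v$, let $W_{v,0}$ be the square of the $(N,d_0,1/8)$-graph, placed on $X_0(v)$ in a fixed order.
> 2. For $t=0,\dots,T-1$:
>    - A real token $a$ of generation $t$ doubles if and only if $s(a)\ge0$ and $\mathrm{est}(a)\le1+2^{-s(a)}$.
>    - For each $v$, set $W_{v,t+1}=\mathrm{Refine}(W_{v,t},S_t(v))$.
> 3. Return $\displaystyle x_e=\sum_{t<T:\ \Lambda_e(t)\le3}m_e(t)$ and $y_v=2(z_v(T)-1)$.

By Lemma 5, each $W_{v,j}$ is an $(|X_j(v)|,d,1/2)$-graph. The mean of $\mathbf 1_{S_j(v)}$ is $g_v(j)$. Hence the error vector $f_{v,j,t}\triangleq W_{v,j}^{\,c(t-j)}\mathbf 1_{S_j(v)}-g_v(j)\mathbf 1$ satisfies
$$\|f_{v,j,t}\|_2^2\le4^{-c(t-j)}\,|S_j(v)|.\tag{3}$$

**Analysis.** We first show that every hyperedge ends with a constant load.

**Lemma 7.** *Every hyperedge $e$ satisfies $Y_e(T)\ge1/2$.*

*Proof.* Suppose that $Y_e(T)<1/2$. By (2), $\Lambda_e(t)<1/2$ for all $t\le T$.

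Let $a$ be a token of $e$ in a generation $t$ with $t_0\le t<T$, and suppose that $\ell(a)<\ell_0$. Its lag is nonnegative. Its estimate has at most $2r\ell_0$ terms, all with $j<2\ell_0$. Since $|X_j(v)|\le N(2K)^j$, inequality (3) bounds the error of each term by
$$2^{-(t_0-2\ell_0)}N(2K)^{2\ell_0}\le\frac1{4r\ell_0}.$$
Thus $\mathrm{est}(a)<1$, and $a$ doubles. It follows that all tokens of $e$ in generation $T=t_0+\ell_0$ have level at least $\ell_0$.

The sum of $\mu_t2^{-\ell(a)}$ over the generation-$t$ tokens $a$ of $e$ does not change with $t$, so it equals $1/N$. Hence the tokens of $e$ in generation $T$ have total mass at least $2^{\ell_0}/N\ge2$. This gives $Y_e(T)\ge\sum_{t<T}m_e(t)\ge2-1/N$, a contradiction. ∎

Let $m(t)=\sum_em_e(t)$, and let $\Gamma=\sum_{t<T}m(t)$ be the total mass of all doubling tokens. Call a token $a$ of hyperedge $e$, in a generation $t<T$, *misled* if $s(a)\ge0$ and
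$$|\mathrm{est}(a)-\Lambda_e(2\ell(a))|>2^{-s(a)-2}.$$

**Lemma 8.** *For every $s\ge0$, the misled tokens of lag $s$, over all generations, have total mass at most $32r^24^s\beta^{s+1}\Gamma$.*

*Proof.* Let $a$ be a token of $e$ with generation $t$ and lag $s$. Its error is
$$\mathrm{err}(a)=\sum_{v\in e}\sum_{j<t-s}f_{v,j,t}(a_j).$$
Since $\sum_{v\in e}\sum_{j<t}2^{-(t-j)}\le r$, the Cauchy–Schwarz inequality gives
$$\mathrm{err}(a)^2\le r\sum_{v\in e}\sum_{j<t-s}2^{t-j}f_{v,j,t}(a_j)^2 .$$

The generation-$t$ descendants of one generation-$j$ token have total mass at most $2^{t-j}\mu_j$. We sum over the real tokens of generation $t$ and lag $s$. Using (3) and $\sum_v\mu_j|S_j(v)|\le r\,m(j)$, we get
$$\sum_a\mu_t\,\mathrm{err}(a)^2\le r\sum_{j<t-s}4^{t-j}\sum_v\mu_j\|f_{v,j,t}\|_2^2\le r^2\sum_{j<t-s}\beta^{t-j}m(j).$$
The sum of the right-hand side over $t<T$ is at most $2r^2\beta^{s+1}\Gamma$. Each misled token has $\mathrm{err}(a)^2>4^{-s-2}$, and the lemma follows. ∎

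**Lemma 9.** $|x|\ge\Gamma/2$.

*Proof.* Call a doubling token of hyperedge $e$ and generation $t$ *wasted* if $\Lambda_e(t)>3$. The wasted tokens have total mass $\Gamma-|x|$.

We claim that for every wasted token $a$ there is a misled token, of some lag $s$, that is either $a$ itself or an ancestor of $a$ at most $s+1$ generations earlier.

If $s(a)=0$, then $\mathrm{est}(a)\le2$, while the estimated quantity is $\Lambda_e(t)>3$. So $a$ is misled.

Suppose that $s(a)\ge1$. Let $b$ be the earliest token on the line of descent of $a$ such that all tokens from $b$ to $a$ double. Put $i=s(b)$. The lag drops by one in each generation from $b$ to $a$. Hence $i\ge1$, and $a$ is at most $i-1$ generations after $b$.

Tokens of generation 0 have lag 0, so $b$ has a parent $b'$. By the choice of $b$, this parent does not double. It therefore has the same level as $b$ and has lag $i-1\ge0$. By the doubling rule,
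$$\mathrm{est}(b')>1+2^{-(i-1)}\qquad\text{and}\qquad\mathrm{est}(b)\le1+2^{-i}.$$
These are two estimates of the same number $\Lambda_e(2\ell(b))$, and they differ by more than $2^{-i}$. If neither token were misled, they would differ by at most $2^{-i-1}+2^{-i-2}$. So $b$ or $b'$ is misled, which proves the claim.

A token of mass $\mu$ and its descendants in the next $s+1$ generations have total mass less than $2^{s+2}\mu$. By the claim and Lemma 8,
$$\Gamma-|x|\le\sum_{s\ge0}2^{s+2}\cdot32r^24^s\beta^{s+1}\Gamma=128r^2\beta\,\Gamma\sum_{s\ge0}(8\beta)^s\le256r^2\beta\,\Gamma\le\Gamma/2 .\qquad∎$$

**Implementation by a Stateless Deterministic CentLocal Algorithm.** A token is named by its generation-0 ancestor and the sequence of child indices leading to it. Its hyperedge and its ancestors can be read from this name.

**Lemma 10.** *Each entry of $x$ or $y$ can be computed with $N^{O(\log r)}$ probes.*

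*Proof.* A *task of generation $t$* is either to evaluate the rotation map of some $W_{v,t}$ at one point, or to decide whether one token of generation $t$ doubles. Let $Q_t$ be the largest number of probes used by such a task. Then $Q_0\le1$.

For $t\ge1$, a rotation task reduces to at most 72 tasks of generation $t-1$, by Lemma 5.

For a doubling task, we first find the level of the token. This takes one task in each generation $j<t$. If the lag is nonnegative, we then enumerate the walks in the estimate. In generation $j$ there are at most $rd^{c(t-j)}$ walks, and each takes $c(t-j)+1$ tasks of generation $j$.

So every task of generation $t$ reduces to at most $B^{t-j}$ tasks of each generation $j<t$, where $B=\max\{72,\,2r(2d)^c\}=r^{O(1)}$. The recurrence
$$Q_t\le\sum_{j<t}B^{t-j}Q_j$$
gives $Q_t\le(2B)^t$. For $t\le T$ this is $N^{O(\log r)}$.

To compute $y_v$, we list $X_t(v)$ and $S_t(v)$, one generation at a time. This takes at most $TN(2K)^T=N^{O(1)}$ tasks. Doing so for every $v\in e$ gives the exact values of all $\Lambda_e(t)$ and $m_e(t)$, and hence $x_e$. ∎

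*Proof of Theorem 6.* The probe bound is Lemma 10. Call a pair $(e,t)$ *counted* if $t<T$ and $\Lambda_e(t)\le3$. By (2), a counted pair has $Y_e(t+1)\le2\exp(3)-1<40$.

For item 1, every real token of generation 0 has estimate 0 and doubles, so $x_e\ge1/N$. If $t$ is the last generation counted for $e$, then $x_e\le Y_e(t+1)<40$.

For item 2, expand $x(v)^2$ and charge each product to a factor of the later generation. By (1),
$$\sum_vx(v)^2\le2\sum_{(e,t)\text{ counted}}m_e(t)\sum_{v\in e}\big(z_v(t+1)-1\big)\le80|x|.$$

For item 3, Lemma 7 gives $\sum_{v\in e}y_v=2Y_e(T)\ge1$. By (1) and Lemma 9, $|y|\le2r\Gamma\le4r|x|$. Finally, summing the covering constraints over disjoint hyperedges gives $\nu(H)\le|y|$. ∎

## 5 A Seeded CentLocal Approximate MWM Algorithm

In this section we turn Theorem 6 into a list of matchings whose average weight is almost optimal. Set $r=2\lceil4/\varepsilon\rceil$.

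**Theorem 11.** *Suppose that $G$ is given with a $2r$-distinct labeling with $\chi\ge2$ labels. There is a set $\Sigma$ of $\Delta^{O(\varepsilon^{-2}\log^2(1/\varepsilon))}$ seeds, depending only on $\Delta$ and $\varepsilon$, and there are matchings $\{M_\sigma\}_{\sigma\in\Sigma}$ of average weight at least $(1-\varepsilon)\,\mathrm{mwm}(G)$. Given $\sigma$ and $e$, a deterministic stateless algorithm decides whether $e\in M_\sigma$ with $\Delta^{O(\kappa)}\log^*\chi$ probes and label queries.*

**Terminology and Notation.** Let $M$ be a matching. An *augmentation* is the edge set $P$ of a simple path or cycle with at most $r$ vertices such that $M\oplus P$ is a matching and
$$\mathrm{gain}(P)\triangleq w(M\oplus P)-w(M)>0.$$
Vertex-disjoint augmentations can be applied together, and their gains add. The *deficit* of $M$ is
$$\Phi(M)=(1-\varepsilon/2)\,\mathrm{mwm}(G)-w(M).$$

The following lemma is a form of a result of Pettie and Sanders [PS04].

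**Lemma 12.** *There are vertex-disjoint augmentations of total gain at least $\Phi(M)$.*

*Proof.* Let $M^*$ be a maximum weight matching. In each component of $M\oplus M^*$, apply Lemma 2 with $L=r/2$ to the sequence of $M^*$-edges. Removing the deleted edges from $M^*$ leaves a matching $M'$ with $w(M')\ge(1-\varepsilon/2)w(M^*)$.

Each component of $M\oplus M'$ has fewer than $r/2$ edges of $M'$, and hence at most $r$ vertices. Flipping all components changes the weight of $M$ by $w(M')-w(M)\ge\Phi(M)$. Keep the components whose contribution is positive. ∎

**Description of the Global Algorithm.** The algorithm starts from the empty matching and repeats an improvement phase. A phase uses gain classes (cf. [LPR09]) and pairwise independent marking (cf. [Lub86]).

For $i\in\mathbb Z$, let $H_i$ be the hypergraph on $V$ with one hyperedge for each augmentation of gain in $[2^i,2^{i+1})$. Its rank is at most $r$, and its maximum degree is at most $D=\Delta^{3r}$. For an augmentation $P$, let $x_P$ be the value that Theorem 6 assigns to it in its own hypergraph $H_i$.

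We also need short names for augmentations. By Lemma 1, fix a $2r$-distinct labeling with $\Delta^{O(r)}$ labels. Describe each augmentation canonically by a start vertex and a sequence of at most $r$ ports. Its *name* consists of the label of the start vertex and this port sequence. If two augmentations intersect, their start vertices are within distance $2r$. So distinct intersecting augmentations have different names.

Fix a prime $q=\Delta^{O(r)}$ that exceeds both $640rD$ and the number of possible names. We view names as elements of $\mathbb F_q=\{0,\dots,q-1\}$. Let $b=\lceil\log(8r)\rceil$.

> **Algorithm 2.** Improve$(M)$, with seed $(\alpha,\alpha',\rho)\in\mathbb F_q^2\times\{0,\dots,b-1\}$
>
> 1. Mark an augmentation $P$ if $(\alpha\cdot\mathrm{name}(P)+\alpha')\bmod q<\lfloor qx_P/160\rfloor$.
> 2. Let $J_i$ be the set of marked augmentations of $H_i$ that intersect no other marked augmentation of $H_i$.
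> 3. Consider only the indices $i\equiv\rho\pmod b$. Keep $P\in J_i$ unless it intersects a member of $J_{i'}$ for some such index $i'>i$.
> 4. Apply all kept augmentations to $M$.

The kept augmentations are vertex-disjoint. So for every seed the result is a matching that weighs at least as much as $M$.

**Lemma 13.** *For a uniformly random seed, the expected increase in weight is at least $\eta\,\Phi(M)$, where $\eta=1/(10240\,rb)$.*

*Proof.* Fix $i$, and let $x$ be the vector computed for $H_i$. Let $p_P$ be the probability that $P$ is marked. By item 1 of Theorem 6 and the choice of $q$,
$$\frac{3x_P}{640}\le p_P\le\frac{x_P}{160}.$$
The marks of two distinct intersecting augmentations are independent. By a union bound and Theorem 6,
$$\mathbb E|J_i|\ge\frac{3|x|}{640}-\frac1{160^2}\sum_vx(v)^2\ge\frac{|x|}{640}\ge\frac{\nu(H_i)}{2560\,r}.$$

An augmentation $P'\in J_{i'}$ intersects at most $r$ members of each $J_i$. The total gain that it eliminates in Step 3 is therefore at most
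$$r\sum_{j\ge1}2^{i'-jb+1}\le r\,2^{i'+2-b}\le\mathrm{gain}(P')/2 .$$
So Step 3 keeps at least half of the gain of the sets $J_i$ that it considers.

Since $\rho$ is independent of the marks, the expected increase is at least
$$\frac1{2b}\sum_i\frac{2^i\,\nu(H_i)}{2560\,r}.$$
By Lemma 12, $\sum_i2^{i+1}\nu(H_i)\ge\Phi(M)$, and the lemma follows. ∎

*Proof of Theorem 11.* Run $k=\lceil\eta^{-1}\ln(2/\varepsilon)\rceil=O(r\log^2r)$ phases with independent seeds. By Lemma 13, the expected final deficit is at most $(1-\eta)^k\,\mathrm{mwm}(G)\le(\varepsilon/2)\,\mathrm{mwm}(G)$. This gives the bound on the average weight. The number of seeds is $(q^2b)^k=\Delta^{O(r^2\log^2r)}$.

We now count probes. To decide whether an edge $e$ is matched after a phase, we need its previous status and must know which augmentations containing $e$ are kept. This depends on the marks of the augmentations within distance 2 of them in the intersection graph. There are $\Delta^{O(r)}$ such marks.

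Each mark requires one label and $(rD)^{O(\log r)}$ probes to some $H_i$. A probe to $H_i$ is answered with $\Delta^{O(r)}$ probes to $G$ and queries to the previous matching. So each phase multiplies the cost by $\Delta^{O(r\log r)}$.

All phases together make $\Delta^{O(kr\log r)}=\Delta^{O(\kappa)}$ probes and calls to Lemma 1. The labeling does not depend on the matchings, so the factor $\log^*\chi$ appears only once. ∎

## 6 Shortening the Seed

We next make the number of seeds a fixed polynomial in $\Delta$, times a function of $\varepsilon$. The method is to sample a sparse subgraph from a fractional matching, a standard step (see, e.g., [Waj20]), and to run Theorem 11 again on this subgraph.

**Theorem 14.** *There is a set $\Sigma$ of $\Delta^{O(1)}2^{O(\kappa)}$ seeds, depending only on $\Delta$ and $\varepsilon$, and there are matchings $\{M_\sigma\}_{\sigma\in\Sigma}$ of average weight at least $(1-\varepsilon)\,\mathrm{mwm}(G)$. Given $\sigma$ and $e$, a deterministic stateless algorithm decides whether $e\in M_\sigma$ with $(\Delta/\varepsilon)^{O(\kappa)}\log^*n$ probes.*

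*Proof.* We prove the ratio $1-8\varepsilon$ for $\varepsilon\le1/16$. The theorem follows by rescaling $\varepsilon$.

Apply Theorem 11 with the IDs as labels. Let $\bar x_e$ be the fraction of its matchings that contain $e$. By enumerating the seeds, we can compute $\bar x_e$ exactly with $\Delta^{O(\kappa)}\log^*n$ probes. We have $\sum_ew(e)\bar x_e\ge(1-\varepsilon)\,\mathrm{mwm}(G)$.

*The subgraph.* By Lemma 1, fix a 2-distinct labeling with $\Delta^{O(1)}$ labels. Name each edge by the unordered pair of labels of its endpoints. Edges that share a vertex have different names. Fix a prime $q=(\Delta/\varepsilon)^{O(1)}$ that exceeds both $2\Delta/\varepsilon$ and the number of names. Let $\varphi$ be a uniformly random polynomial of degree at most 2 over $\mathbb F_q$. With $\gamma=\varepsilon^3$, define
$$\xi_e=\begin{cases}\bar x_e&\text{if }\bar x_e\ge\gamma,\\ \gamma&\text{if }\bar x_e<\gamma\text{ and }\varphi(\mathrm{name}(e))<\lfloor q\bar x_e/\gamma\rfloor,\\ 0&\text{otherwise.}\end{cases}$$
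Then $\bar x_e-1/q\le\mathbb E\,\xi_e\le\bar x_e$. The variables $\xi_e$ at any one vertex are 3-wise independent.

Call $v$ *overloaded* if $\xi(v)>1+2\varepsilon$. Let $G_\varphi$ consist of the edges with $\xi_e>0$ and no overloaded endpoint. Its maximum degree is at most $2/\gamma$.

*The subgraph retains most of the weight.* Condition on $\xi_e>0$, and let $v$ be an endpoint of $e$. The other variables at $v$ keep their distributions and remain pairwise independent. So $\xi(v)$ has conditional mean at most $1+\gamma\le1+\varepsilon$ and conditional variance at most $\gamma\,\bar x(v)\le\gamma$. By Chebyshev's inequality, $v$ is overloaded with conditional probability at most $\gamma/\varepsilon^2=\varepsilon$.

Greedy edge coloring shows that $w(E)\le2\Delta\,\mathrm{mwm}(G)$. Therefore
$$\mathbb E\sum_{e\in G_\varphi}w(e)\xi_e\ge(1-2\varepsilon)\Big(\sum_ew(e)\bar x_e-\frac{w(E)}q\Big)\ge(1-2\varepsilon)^2\,\mathrm{mwm}(G).$$

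By Edmonds' theorem [Edm65], a nonnegative vector is a convex combination of matchings if and only if its sum at each vertex is at most 1 and its sum inside each odd vertex set $U$ is at most $(|U|-1)/2$. The vector $\bar x$ satisfies these constraints. Consider the restriction of $\xi$ to $G_\varphi$.

- Its sum at each vertex is at most $1+2\varepsilon$.
- If $|U|\le1/\varepsilon$, then its sum inside $U$ is at most $(1+\gamma|U|)\frac{|U|-1}2\le(1+\varepsilon)\frac{|U|-1}2$, because $\xi_e\le\bar x_e+\gamma$.
- If $|U|>1/\varepsilon$, then its sum inside $U$ is at most $(1+2\varepsilon)\frac{|U|}2\le\frac{1+2\varepsilon}{1-\varepsilon}\cdot\frac{|U|-1}2$.

So this restriction, multiplied by $1-3\varepsilon$, is a convex combination of matchings of $G_\varphi$. Hence $\mathbb E\,\mathrm{mwm}(G_\varphi)\ge(1-7\varepsilon)\,\mathrm{mwm}(G)$.

*The second run.* Apply Theorem 11 to $G_\varphi$ with degree bound $\lceil2/\gamma\rceil$. As labels, use a $2r$-distinct labeling of $G$ with $\chi=\Delta^{O(r)}$ labels, given by Lemma 1. This labeling is also $2r$-distinct in the subgraph $G_\varphi$.

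A seed now consists of $\varphi$ and a seed of the second run. There are $q^3\cdot2^{O(\kappa)}=\Delta^{O(1)}2^{O(\kappa)}$ seeds, and the average weight is at least $(1-8\varepsilon)\,\mathrm{mwm}(G)$.

The second run makes $(1/\varepsilon)^{O(\kappa)}\log^*\chi$ probes to $G_\varphi$ and label queries, where $\chi$ does not depend on $n$. Each of them costs $\Delta^{O(\kappa)}\log^*n$ probes to $G$. ∎

## 7 A Deterministic CentLocal Approximate MWM Algorithm

**Theorem 15.** *There is a deterministic stateless CentLocal algorithm that computes a matching of weight at least $(1-\varepsilon)\,\mathrm{mwm}(G)$ with*
$$\Delta^{O(\log\log\Delta)}\cdot(\Delta/\varepsilon)^{O(\kappa)}\cdot\log^*n$$
*probes per query.*

The proof uses the following merging lemma. A *mate query* to a matching gives a vertex and asks for its matched edge, if any, together with the weight of that edge. Working with mate queries avoids a factor of $\Delta$ in each merge.

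**Lemma 16.** *Let $M_1$ and $M_2$ be matchings of $G$, and let $L\ge1$ be an integer. There is a matching $M$ with*
$$w(M)\ge\max\{w(M_1),w(M_2)\}-\frac8L\,\mathrm{mwm}(G)$$
*such that a mate query to $M$ can be answered deterministically, and without state, using $O(L)$ mate queries to $M_1$ and $M_2$.*

*Proof.* For $A\subseteq V$, let $M(A)$ consist of the edges of $M_2$ inside $A$ and the edges of $M_1$ disjoint from $A$. This is a matching, and its weight is
$$f(A)=\sum_{e\in M_2}w(e)\,\mathbf 1[e\subseteq A]+\sum_{e\in M_1}w(e)\,\mathbf 1[e\cap A=\emptyset].$$
Each indicator is a supermodular function of $A$. Hence
$$f(A\cup A')+f(A\cap A')\ge f(A)+f(A')\qquad\text{for all }A,A'\subseteq V.$$

The graph $F=(V,M_1\cup M_2)$ has maximum degree at most 2. A *window* is a set of at most $L$ vertices that is connected in $F$. For each window $B$, let $A_B$ maximize $f$ among the subsets of $B$, with ties broken lexicographically by IDs. Define
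$$A^*=\bigcup_BA_B,\qquad M=M(A^*).$$

For $A\subseteq B$, the difference $f(A)-f(\emptyset)$ depends only on the edges of $F$ that touch $B$. So the mate of $v$ in $M$ is determined by the part of $F$ within distance $L+1$ of $v$. This part has $O(L)$ vertices, which gives the bound on mate queries.

We turn to the weight. For every set $A$ and window $B$, supermodularity and the choice of $A_B$ give
$$f(A\cup A_B)-f(A)\ge f(A_B)-f(A\cap A_B)\ge0.\tag{4}$$
If $A\cap B=\emptyset$, the middle expression is at least $f(B)-f(\emptyset)$. Adding the sets $A_B$ one at a time shows that $f(A^*)\ge f(\emptyset)=w(M_1)$.

To compare with $M_2$, apply Lemma 2 to the edges of each component of $F$. This deletes a set $C$ of edges with $w(C)\le(4/L)\,\mathrm{mwm}(G)$. The remaining components are windows $B_1,\dots,B_p$ that partition $V$. Build $A^*$ by adding $A_{B_1},\dots,A_{B_p}$ first and the other sets afterwards. By (4),
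$$f(A^*)\ge w(M_1)+\sum_{i=1}^p\big(f(B_i)-f(\emptyset)\big).$$
In this sum, the weight of each edge of $M_2\setminus C$ is added once. The weight of each edge of $M_1\setminus C$ is subtracted once, and that of each edge of $M_1\cap C$ is subtracted at most twice. Therefore $f(A^*)\ge w(M_2)-2w(C)$, as required. ∎

*Proof of Theorem 15.* Take the matchings of Theorem 14 with parameter $\varepsilon/2$. At least one of them weighs $(1-\varepsilon/2)\,\mathrm{mwm}(G)$ or more. Place them at the leaves of a complete binary tree of height $h=O(\log\Delta+\kappa)$, padding with empty matchings. At each internal node, merge the matchings of the two children by Lemma 16 with $L=\lceil16h/\varepsilon\rceil$. The output is the matching at the root.

Along the path from the heaviest leaf to the root, the total loss is at most $(8h/L)\,\mathrm{mwm}(G)\le(\varepsilon/2)\,\mathrm{mwm}(G)$. This gives the approximation ratio.

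A query at the root leads to $(O(L))^h$ mate queries at the leaves. Each of these takes at most $\Delta$ edge queries to the algorithm of Theorem 14. Finally,
$$h\log(O(L))=O\big((\log\Delta+\kappa)(\log\log\Delta+\log(1/\varepsilon))\big)=O\big(\log\Delta\log\log\Delta+\kappa\log(\Delta/\varepsilon)\big),$$
and the probe bound follows. ∎

## 8 A CentLocal Approximate Vertex Cover Algorithm

Vertex cover requires neither coloring nor merging. Let $\mathrm{vc}(G)$ be the minimum size of a vertex cover of $G$.

**Theorem 17.** *There is a deterministic stateless CentLocal algorithm that computes a vertex cover of size at most $(2+\varepsilon)\,\mathrm{vc}(G)$ with $\Delta^{O(1/\varepsilon^2)}$ probes per query.*

*Proof.* Apply Theorem 6 with $r=2$ to a graph $G'$ of maximum degree at most $\Delta$. For each edge $uv$, put $x'_{uv}=x_{uv}/(x(u)+x(v))$. Then $x'(v)\le1$ for every $v$, so $x'$ is a fractional matching. By the Cauchy–Schwarz inequality, if $G'$ has an edge then
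$$|x'|\ge\frac{|x|^2}{\sum_vx(v)^2}\ge\frac{|x|}{80}\ge\frac{\nu(G')}{640}.$$
The set $C(G')=\{v:y_v\ge1/2\}$ is a vertex cover of $G'$. Every fractional matching of $G'$ has value at most $2\nu(G')$, so
$$|C(G')|\le2|y|\le16|x|\le1280|x'|\le2560\,\nu(G').$$

Let $\delta=\varepsilon/3000$. Start from the zero fractional matching of $G$, and let $U$ always denote the set of vertices whose current load is at most $1-\delta$. Repeat the following step $\lceil640/\delta^2\rceil$ times: compute $x'$ for $G[U]$ and add $\delta x'$ to the fractional matching. The loads never exceed 1, and $U$ only shrinks.

Now let $U$ be the final set. Each step added value at least $\delta\,\nu(G[U])/640$, and the total value is at most $\mathrm{vc}(G)$. Hence $\nu(G[U])\le\delta\,\mathrm{vc}(G)$. The set $(V\setminus U)\cup C(G[U])$ is a vertex cover of $G$, and its size is at most
$$\Big(\frac2{1-\delta}+2560\,\delta\Big)\mathrm{vc}(G)\le(2+\varepsilon)\,\mathrm{vc}(G).$$
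Each of the $O(1/\varepsilon^2)$ applications of Theorem 6 multiplies the number of probes by $\Delta^{O(1)}$. ∎

## 9 Future Work

For fixed $\varepsilon$, the only superpolynomial factor in Theorem 15 comes from the merges. There are $O(\log\Delta)$ levels, and each follows paths of length $O(\log\Delta)$. We do not know whether this factor is necessary. By Theorem 14, a bound of $\mathrm{poly}(\Delta)\log^*n$ would follow from a deterministic local procedure that merges $R$ matchings into one almost as heavy as the best, using $\mathrm{poly}(R)$ mate queries.

It also remains open whether the exponent $\kappa$ can be reduced to $O(1/\varepsilon)$, which would match the dependence on $\varepsilon$ in the lower bound of [BRR23].
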